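# Optimal Sample Sizes for Sample Average Approximations of Small Failure Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royset and Polak approximate a failure probability by integrating out one normal variable and sampling the other $d$ from a normal distribution with inflated variance. We determine how far the sample size of this scheme can be reduced. We assume that the limit-state surface is the graph of an $L$-Lipschitz function of the sampled variables, and that one small probability bound $\hat p$ must be met within a constant factor. For an explicit exponent $I(d,L,\hat p)$, every method that generates its sample points independently of the limit-state function needs $\exp(I-O(\sqrt{\min\{d,\log(1/\hat p)\}}))$ points in the worst case. With the right inflation factor, the Royset–Polak approximation attains the exponent $I$ with an error of the same order. For limit states that are Lipschitz in $n$ bounded design variables, it needs an additional factor that is nearly linear in $n$. Uniform relative accuracy is far more expensive: in a high-dimensional example, every rule with nonnegative weights needs at least order $n/(\hat p\log(1/\hat p))$ points.

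**Key Words.** Reliability-based design, conditional Monte Carlo, importance sampling, rare events, lower bounds.

## 1. Introduction

Structures are designed to fail rarely, and rare failures are expensive to detect by sampling. We study this expense for the design problem

$$(\mathrm P)\qquad \min_{x\in X}\{c(x)\mid p(x)\le\hat p\},\qquad p(x)=\mathbb P[g(x,U)\le0].\tag{1}$$

Here $X\subset\mathbb R^n$, $g$ is a limit-state function, and $U=(U^1,\bar U)$ is a standard normal vector in $\mathbb R\times\mathbb R^d$.

Royset and Polak (Ref. 1) integrate out $U^1$ exactly and sample $\bar U$ from a normal distribution with standard deviation $\sigma\ge1$. One sequence of sample points, generated in advance, serves all designs. Their analysis rests on a uniform error bound with an unspecified constant, and they note that small failure probabilities can make the method costly. This leaves three questions. How should $\sigma$ be chosen? Could other sample points, or another use of them, do much better? Does uniform approximation reflect the sample size that the design problem needs?

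For approximations based on indicator functions, feasibility guarantees are known with about $n/\hat p$ points, up to logarithms (Refs. 2–3). Smaller samples have been obtained for structured problems by inflating the sampling distribution (Ref. 4), by tailored importance sampling (Ref. 5), and by scaling the decisions (Ref. 6). For a single integral, the sample size of importance sampling is governed by a relative entropy when the log-likelihood ratio is concentrated (Ref. 7). It can be much smaller than the variance suggests (Refs. 7–8). Ref. 9 treats a related problem, that of adaptive queries to log-Lipschitz perturbations of a Gaussian, in the worst case over the dimension. We know of no earlier matching bounds for problem P as a function of both $d$ and $\hat p$.

We answer the three questions for limit-state surfaces of slope at most $L$. Theorem 4.1 gives a value of $\sigma$ and a sufficient sample size. Theorem 4.2 shows that no method with sample points generated independently of $g$ improves on its exponent. This includes quasi-Monte Carlo points, arbitrary sampling densities, fitted response surfaces, and arbitrary precision-adjustment rules. For a basic one-variable design problem, the optimal sample size is of order $(\log(1/\hat p))^d$ when $d$ is fixed. It is $\hat p^{-L^2/(1+L^2)+o(1)}$ when $d/\log(1/\hat p)\to\infty$. Theorem 4.3 shows that, in high dimension, this saving over $1/\hat p$ cannot be obtained through uniform relative approximation.

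## 2. Definition of the Problem Class

Let $\Phi$ be the standard normal distribution function and $\varphi$ the standard normal density on $\mathbb R^d$. For a measurable $f:\mathbb R^d\to\mathbb R$, write $p[f]=\mathbb E\,\Phi(f(\bar U))$.

**Assumption B1.** There is a function $h$ such that $g(x,u)\le0$ if and only if $u^1\le h(x,\bar u)$. For each $x\in X$, the function $h(x,\cdot)$ is $L$-Lipschitz, where $L>0$.

**Assumption B2.** The set $X$ is compact with diameter at most $D$, the cost $c$ is continuous, and $h(\cdot,\bar u)$ is $\Lambda$-Lipschitz for each $\bar u$.

The function $h$ and the constant $\Lambda$ are supplied by Assumptions A2 and A4 of Ref. 1. The slope bound $L$ is an additional hypothesis. It holds when $\|\nabla_{\bar u}g\|\le L\,|\partial g/\partial u^1|$ on the limit-state surface, so it measures the influence of the variable that is integrated out.

We have $p(x)=p[h(x,\cdot)]$. Let $Z_1,Z_2,\dots$ be independent with the $N(0,\sigma^2\mathrm{Id})$ density $q$. The estimate (8a) of Ref. 1, with zero shift, is

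$$p_N(x)=p_N[h(x,\cdot)],\qquad p_N[f]=\frac1N\sum_{j=1}^N\Phi(f(Z_j))\frac{\varphi(Z_j)}{q(Z_j)}.\tag{2}$$

Problem $\mathrm P_N$ is (1) with $p_N$ in place of $p$. We write $\mathrm{val}(a)=\inf\{c(x)\mid x\in X,\ p(x)\le a\}$.

Put

$$r=\frac{L^2}{1+L^2},\qquad b=\sqrt{2\log(1/\hat p)},$$

and let $w>1$ be the unique solution of

$$2(1-r)(w-1)+r\log w=rb^2/d.\tag{3}$$

The sampling variance, the exponent, and the error scale are

$$\sigma^2=r+(1-r)w,\qquad I=\frac d2\log(w\sigma^2),\qquad V=d\Big(1-\frac1w\Big).\tag{4}$$

From now on, (2) is used with this value of $\sigma$.

**Lemma 2.1.**

(i) We have $1<\sigma^2<w$ and $rb^2/(2d)\le w-1\le L^2b^2/(2d)$. Hence $V$, $b^2/w$, and $\min\{d,b^2\}$ agree up to factors that depend only on $L$.

(ii) The quantities $w,\sigma,V$ increase with $b$, and $\partial I/\partial(b^2)=r/(2\sigma^2)$. Hence $rb^2/(2\sigma^2)\le I\le rb^2/2$.

**Proof.** Part (i) follows from (3) and $0\le\log w\le w-1$. For (ii), divide

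$$\frac{\partial I}{\partial w}=\frac d2\cdot\frac{2(1-r)w+r}{w\sigma^2}\qquad\text{by}\qquad\frac{\partial (b^2)}{\partial w}=\frac dr\cdot\frac{2(1-r)w+r}{w},$$

and integrate from $b=0$, where $I=0$. □

## 3. Properties of the Estimator

We begin with a standard Gaussian estimate.

**Lemma 3.1.** For every measurable $f$, the function $\eta\mapsto\sqrt{-2\log p[f+\eta]}$ is 1-Lipschitz. In particular, so is $\sqrt{-2\log\Phi}$.

**Proof.** Let $F$ be the event $U^1\le f(\bar U)+\eta$. The derivative of $\log p[f+\eta]$ is $\lambda=\mathbb E[-U^1\mid F]\ge0$. By Jensen's inequality,

$$e^{\lambda^2}\le\mathbb E[e^{-\lambda U^1}\mid F]\le e^{\lambda^2/2}/\mathbb P[F].$$

Thus $\lambda\le\sqrt{-2\log p[f+\eta]}$, which is the required bound on the derivative. □

The next inequality holds for all $d$, $L$, and $\hat p$. We use it with small $\theta$ when $V$ is large, because the second moment would then lose a term of order $V$ in the exponent.

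**Theorem 3.1.** Let $f$ be $L$-Lipschitz. Put $Y=\Phi(f(Z_1))\varphi(Z_1)/q(Z_1)$, $p=p[f]$, and $\bar p=\max\{p,\hat p\}$. For all $\theta,y>0$,

$$\mathbb E\,Y^{1+\theta}\le p\,\bar p^{\,\theta}\exp(\theta I+2\theta^2V),\tag{5a}$$

$$\mathbb E\big[Y;\ Y>\bar p\,e^{I+y}\big]\le p\exp(-y^2/(8V)).\tag{5b}$$

**Proof.** We use the Prékopa–Leindler inequality: if $0<t<1$ and nonnegative measurable functions on $\mathbb R^d$ satisfy $F((1-t)v+tv')\ge F_1(v)^{1-t}F_2(v')^t$ for all $v,v'$, then $\int F\ge(\int F_1)^{1-t}(\int F_2)^t$. Its use to derive inequalities of hypercontractive type is due to Bobkov, Gentil, and Ledoux (Ref. 10).

By Lemma 3.1, $\Phi(f)=e^{-a^2/2}$ for an $L$-Lipschitz function $a\ge0$. Set

$$s=1-\sigma^{-2},\qquad \tau=\frac\theta{1+\theta},\qquad \zeta=\frac{r\tau}{\sigma^2-\tau},$$

$$A=\Big(1+\frac1\zeta\Big)L^2,\qquad \alpha=\frac A{1+A},\qquad 1-t=\frac{1+\zeta}{1+\theta}.$$

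Substitution gives

$$\alpha=1-\frac{(1-r)\tau}{\sigma^2},\qquad t=\frac{\tau(1-r)(w-\tau)}{\sigma^2-\tau}\in(0,1),\qquad\frac\alpha{1-t}=1+\theta s,$$

$$w':=t(1+A)=\frac{\sigma^2(w-\tau)}{\sigma^2-\tau},\qquad \frac t{1-t}=\theta(1-\rho),\quad\text{where }\rho=\frac r{\alpha\sigma^2}\in(0,1).$$

For all $u,z\in\mathbb R^d$, we have $a(z)^2\le(1+\zeta)a(u)^2+A\|z-u\|^2$. Completing the square yields

$$a(z)^2+\|z\|^2\le(1+\zeta)a(u)^2+\alpha\|u\|^2+(1+A)\|z-\alpha u\|^2.\tag{6a}$$

Define $F=\Phi(f)\varphi$ and

$$F_1((1+\theta s)u)=(2\pi)^{-d/2}e^{-[(1+\theta)a(u)^2+(1+\theta s)\|u\|^2]/2},\qquad F_2(v')=(2\pi)^{-d/2}e^{-w'\|v'\|^2/2}.$$

With $z=\alpha u+tv'$, inequality (6a) is the hypothesis of the Prékopa–Leindler inequality. The integrals of $F$, $F_1$, and $F_2$ are $p$, $(1+\theta s)^d\sigma^{-d\theta}\,\mathbb EY^{1+\theta}$, and $(w')^{-d/2}$. Hence

$$\mathbb EY^{1+\theta}\le p^{1+\theta(1-\rho)}\,\sigma^{d\theta}(1+\theta s)^{-d}(w')^{d\theta(1-\rho)/2}.\tag{6b}$$

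We have $p^{\theta(1-\rho)}\le\bar p^{\,\theta}e^{\theta\rho b^2/2}$, and (3) gives $\rho b^2/2=ds/\alpha+(d/2)\rho\log w$. Therefore

$$\frac1\theta\log\frac{\mathbb EY^{1+\theta}}{p\,\bar p^{\,\theta}}\le I+d\Big(\frac s\alpha-\frac{\log(1+\theta s)}\theta\Big)+\frac d2(1-\rho)\log\frac{w'}w.\tag{6c}$$

Since $1/\alpha\le1+\theta$, $\log(1+\theta s)\ge\theta s-\theta^2s^2/2$, and $s\le1-1/w$, the middle term is at most $3\theta V/2$. Since

$$1\le\frac{w'}w=1+\frac{\tau(w-\sigma^2)}{w(\sigma^2-\tau)}\le1+\theta\Big(1-\frac1w\Big),$$

the last term is at most $\theta V/2$. This proves (5a). It follows that the left side of (5b) is at most $p\exp(-\theta y+2\theta^2V)$, and we take $\theta=y/(4V)$. □

## 4. Sample Size

### 4.1. Approximation Result

**Theorem 4.1.** Let Assumptions B1 and B2 hold, with $b\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Put

$$T=\exp\Big(I+\sqrt{8V\log(8/(\varepsilon\delta))}\Big).$$

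There is an absolute constant $C$ such that, if

$$N\ge C\varepsilon^{-2}\,T\,\big[n\log(2+\Lambda Db/\varepsilon)+\log(1/\delta)\big],\tag{7}$$

then with probability at least $1-\delta$ both of the following hold:

(i) every feasible design of $\mathrm P_N$ satisfies $p(x)\le(1+\varepsilon)\hat p$;

(ii) the optimal value of $\mathrm P_N$ is at most $\mathrm{val}((1-\varepsilon)\hat p)$.

**Proof.** Let $f$ be $L$-Lipschitz. By (5b), truncating each term of $p_N[f]$ at $T\max\{p[f],\hat p\}$ lowers its mean by at most $\varepsilon\delta\,p[f]/8$. Apply the multiplicative Chernoff bound to the truncated terms. With an absolute constant $c_1>0$, this gives

$$\mathbb P\big[p_N[f]<(1-\varepsilon/4)p[f]\big]\le e^{-c_1\varepsilon^2N/T}\qquad\text{if }p[f]\ge\hat p.\tag{8a}$$

If $p[f]\le(1-\varepsilon)\hat p$, the truncated average exceeds $(1-\varepsilon/2)\hat p$ with probability at most $e^{-c_1\varepsilon^2N/T}$. By Markov's inequality, the remainder exceeds $\varepsilon\hat p/2$ with probability at most $\delta/4$. Thus

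$$\mathbb P\big[p_N[f]>\hat p\big]\le e^{-c_1\varepsilon^2N/T}+\delta/4\qquad\text{if }p[f]\le(1-\varepsilon)\hat p.\tag{8b}$$

For (ii), apply (8b) to one design that attains $\mathrm{val}((1-\varepsilon)\hat p)$. If there is none, that value is $+\infty$.

For (i), let $\eta=\varepsilon/(16b)$. Choose an $(\eta/\Lambda)$-net $x_1,\dots,x_M$ of $X$ with $M\le(1+2\Lambda D/\eta)^n$, and put $f_k=h(x_k,\cdot)-\eta$. Each $x\in X$ has an index $k$ with $h(x,\cdot)-2\eta\le f_k\le h(x,\cdot)$. If $p(x)>(1+\varepsilon)\hat p$, Lemma 3.1 gives

$$p[f_k]\ge p(x)e^{-2\eta b-2\eta^2}\ge(1+\varepsilon)(1-\varepsilon/7)\hat p\ge\hat p.$$

Outside the event in (8a) for $f_k$, it follows that

$$p_N(x)\ge p_N[f_k]\ge(1+\varepsilon)(1-\varepsilon/7)(1-\varepsilon/4)\hat p>\hat p.$$

The exceptional events have total probability at most $(M+1)e^{-c_1\varepsilon^2N/T}+\delta/4$, which is at most $\delta$ under (7). □

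Part (i) applies to any feasible point of $\mathrm P_N$ that a local algorithm returns. Part (ii) concerns global solutions.

### 4.2. Lower Bound

A *preset-sample method* generates a sequence $\bar u_1,\bar u_2,\dots$ in $\mathbb R^d$. The joint law of the sequence is arbitrary, except that it does not depend on $g$. The method reads the points in order. On reading $\bar u_j$, it learns $g$ and all its derivatives at $(x,u^1,\bar u_j)$, for every $x$ and every $u^1$. It stops by any rule and returns a design $\hat x$ by any rule, possibly randomized.

Algorithm 4.1 of Ref. 1, with any termination rule and with sampling parameters chosen independently of $g$, is such a method.

Fix a tolerance factor $K>1$. A *margin problem* is an instance of P with

$$X=[0,2b],\qquad c(x)=x,\qquad g(x,u)=u^1+x-f(\bar u),\tag{9}$$

where $f$ is infinitely differentiable and $L$-Lipschitz, and $p(2b)\le\hat p/K$. These problems satisfy Assumptions B1 and B2, as well as Assumptions A1–A4 of Ref. 1. We call $\hat x$ *acceptable* if

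$$p(\hat x)\le K\hat p\qquad\text{and}\qquad c(\hat x)\le\mathrm{val}(\hat p/K).$$

The lower bound comes from two limit states that require different designs but are unlikely to differ at any given point.

**Proposition 4.1.** There is a constant $C=C(L,K)$ with the following property. For all $d\ge1$ and $b\ge C$, there are random infinitely differentiable $L$-Lipschitz functions $f_0,f_1\le0$ and a random closed set $\mathcal A\subset\mathbb R^d$ such that:

(i) $f_0=f_1$ outside $\mathcal A$;

(ii) $p[f_0]\le\hat p/K$ and $p[f_1]>K\hat p$;

(iii) $\mathbb P[u\in\mathcal A]\le\exp(-I+C\sqrt V)$ for every $u\in\mathbb R^d$.

**Proof.** See the Appendix. □

**Theorem 4.2.** There is a constant $C=C(L,K)$ such that the following holds for all $d\ge1$ and $b\ge C$. Suppose that a preset-sample method returns an acceptable design with probability at least $3/4$ on every margin problem. Then, on some margin problem, the expected number of points that it reads is at least $\exp(I-C\sqrt V)$.

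**Proof.** Draw $(f_0,f_1,\mathcal A)$ from Proposition 4.1, independently of the method. Both functions define margin problems, since $f_i\le0$ gives $p(2b)\le\Phi(-2b)\le\hat p^4\le\hat p/K$ for large $b$. For $f_0$, the only acceptable design is $0$. For $f_1$, the design $0$ is not acceptable.

Run the method on both problems with the same sample sequence and the same internal randomness. Both outputs are acceptable with probability at least $1/2$, and in that case they differ.

Let $\omega$ be the bound in Proposition 4.1(iii), let $k=\lfloor1/(4\omega)\rfloor$, and let $N$ be the number of points read in the run on $f_0$. If $N\le k$ and none of the first $k$ points lies in $\mathcal A$, the two runs coincide. Hence $1/2\le\mathbb P[N>k]+k\omega$, and so

$$\mathbb EN\ge(k+1)/4\ge1/(16\omega).$$

Some realization of $f_0$ has at least this expectation. By Lemma 2.1, $V$ is bounded below, so the factor 16 can be absorbed in $C$. □

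Let $N^*$ be the infimum of the worst-case expected sample size over the methods in Theorem 4.2.

**Corollary 4.1.** There is a constant $C=C(L,K)$ such that, for all $d\ge1$ and $b\ge C$,

$$|\log N^*-I|\le C\sqrt{\min\{d,\log(1/\hat p)\}}.\tag{10}$$

Solving $\mathrm P_N$ achieves the upper bound. In particular, for fixed $L$ and $K$ and as $\hat p\to0$:

(i) if $d$ is fixed, $N^*$ lies between positive constant multiples of $(\log(1/\hat p))^d$;

(ii) if $d/\log(1/\hat p)\to\infty$, then $N^*=\hat p^{-r+o(1)}$.

**Proof.** The lower bound is Theorem 4.2. For the upper bound, repeat the proof of Theorem 4.1 with $\delta=1/4$ and $\varepsilon=\min\{1/2,1-1/K\}$. Both $p$ and $p_N$ decrease in $x$, so no net is needed. It suffices to apply (8a) at the largest $x\in X$ with $p(x)\ge(1+\varepsilon)\hat p$, if there is one. Thus $O(\varepsilon^{-2}T)$ points suffice, and (10) follows from Lemma 2.1(i).

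For fixed $d$, both $w$ and $\sigma^2$ are of order $b^2$, which gives (i). If $d/b^2\to\infty$, then $\sigma\to1$, and Lemma 2.1(ii) gives (ii). □

### 4.3. Uniform Approximation

The proof of Theorem 4.1 bounds $p_N$ from below at all unsafe designs, but from above at only one design. Theorem 4.1 of Ref. 1 concerns errors of both signs at all designs. At the scale $\hat p$, a weak requirement of that kind is that an approximation $\tilde p$ satisfy, for all $x\in X$,

$$p(x)\ge\hat p\ \Rightarrow\ \tilde p(x)\ge\hat p/K,\qquad\quad p(x)\le\hat p\ \Rightarrow\ \tilde p(x)\le K\hat p.\tag{11}$$

**Theorem 4.3.** Let $\hat p<1/(16K^2)$ and $k=\lfloor rd/(128b^2)\rfloor\ge1$. There is a smooth limit-state function, affine in $n=d+2$ design variables and satisfying Assumptions B1 and B2, with the following property. If

$$\tilde p(x)=\sum_{j=1}^NW_j\,\Phi(h(x,\bar u_j)),\qquad W_j\ge0,$$

satisfies (11), then $N\ge k/(16K^2\hat p)$. This holds even if the points and weights are chosen with full knowledge of $g$.

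**Proof.** As in sensitivity arguments for weighted samples (Ref. 11), we bound the weights by choosing a design that makes the heaviest points count as much as possible. Define

$$S(\bar u)=\frac{\sqrt d\,(\bar u,\sqrt d)}{\sqrt{\|\bar u\|^2+d}}\in\mathbb R^{d+1},\qquad S_0=S-\mathbb ES(\bar U).$$

The map $S$ projects $(\bar u,\sqrt d)$ onto the ball of radius $\sqrt d$. It is therefore 1-Lipschitz, and $\|S\|=\sqrt d$. The hypotheses imply $d\ge700$, so by symmetry

$$\|\mathbb ES(\bar U)\|/\sqrt d=\mathbb E(1+\|\bar U\|^2/d)^{-1/2}\le2^{-1/2}+\tfrac12\sqrt{2/d}\le3/4.$$

Thus $\sqrt d/4\le\|S_0\|\le2\sqrt d$ everywhere. Let $g=u^1-h$, where

$$h(x,\bar u)=x^0+\langle\bar x,S_0(\bar u)\rangle,\qquad X=\big\{(x^0,\bar x)\ \big|\ |x^0|\le b\sqrt{1+L^2},\ \|\bar x\|\le L\big\}.$$

At the design $(\Phi^{-1}(\hat p),0)$, condition (11) gives $\sum_jW_j\ge1/K$. At every design with $x^0=-b\sqrt{1+L^2}$, Gaussian concentration gives $p(x)\le e^{-b^2/2}=\hat p$.

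Select the $\min\{k,N\}$ points of largest weight. Their total weight is at least $\min\{1,k/N\}/K$. For these points, let $e_j=S_0(\bar u_j)/\|S_0(\bar u_j)\|$, and let $\xi=\sum_j\pm e_j$ with independent random signs. For each selected $j$, symmetry gives $\mathbb P[\langle\xi,e_j\rangle\ge1]\ge1/4$. Markov's inequality gives $\mathbb P[\|\xi\|^2>8k]\le1/8$. Hence, for some choice of signs, $\|\xi\|^2\le8k$ and the points with $\langle\xi,e_j\rangle\ge1$ carry at least one eighth of the selected weight.

Take $\bar x=L\xi/\sqrt{8k}$ and $x^0=-b\sqrt{1+L^2}$. At those points,

$$\langle\bar x,S_0(\bar u_j)\rangle\ge L\sqrt{d/(128k)}\ge b\sqrt{1+L^2},$$

so $\Phi(h(x,\bar u_j))\ge1/2$. Therefore $K\hat p\ge\tilde p(x)\ge\min\{1,k/N\}/(16K)$. Since $16K^2\hat p<1$, the claim follows. □

For fixed $L$ and $K$, this bound has order $n/(\hat p\log(1/\hat p))$. The failure domains of the example have Vapnik–Chervonenkis dimension $O(n)$, so crude Monte Carlo with indicator functions achieves (11), with probability at least $3/4$, using $O(n\log(1/\hat p)/\hat p)$ points (Ref. 12). For uniform accuracy in this example, conditioning and importance sampling together thus save at most a factor of order $\log^2(1/\hat p)$. For the design problem on the same example, Theorem 4.1 needs only $n\log n\cdot\hat p^{-r-o(1)}$ points when $\varepsilon$ and $\delta$ are fixed.

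## 5. Numerical Example

Table 1 evaluates (3) and (4) for $L=3$ and $\hat p=10^{-6}$. The entries are values of the formulas, not simulation results. In particular, $e^I$ omits the other factors in (7), which can be large.

**Table 1.** Sampling parameter and leading factor of the sample size.

| $d$ | $w$ | $\sigma$ | $e^I$ |
|---|---|---|---|
| 3 | 27.5 | 1.91 | $1.0\cdot10^3$ |
| 10 | 5.65 | 1.21 | $3.9\cdot10^4$ |
| 100 | 1.25 | 1.01 | $2.2\cdot10^5$ |
| $\infty$ | 1 | 1 | $2.5\cdot10^5$ |

Inflating the variance matters when $d$ is small compared with $b^2\approx27.6$. For much larger $d$, the leading factor is close to $\hat p^{-r}$, and the remaining saving comes from integrating out $U^1$.

## 6. Conclusions

For Lipschitz limit-state surfaces, the estimator of Royset and Polak with the variance (4) has the best worst-case sample-size exponent among all preset-sample methods, in every dimension. Uniform relative approximation can require nearly $n/\hat p$ points, so an analysis based on it can miss almost all of the saving.

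The lower bound of Theorem 4.2 does not cover methods that place their sample points using information about $g$, such as a shift toward a computed design point. Theorem 4.2 shows that such information, or a smaller class of limit states, is necessary for any further gain in the exponent. We have not determined the constant in (10), nor whether the dependence on $n$ in (7) is optimal.

## 7. Appendix: Proofs

**Proof of Proposition 4.1.** We take a cone with a random apex and a flat top, and raise part of the top. Confining a hidden perturbation to a ball is a familiar device in Gaussian query bounds (Refs. 9, 13). The change of measure in Step 4 is the one used in converse theorems for source coding (see Ref. 14).

Let $b_0\in[1,b]$ be a parameter, to be chosen in Step 5. Throughout this proof, $w,\sigma,q,I_0,V_0$ denote the objects in (2)–(4) with $b_0$ in place of $b$, while $I$ and $V$ keep their meaning. Constants $C$ depend only on $L$ and $K$. Put

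$$\kappa=w-1,\qquad s=1-\sigma^{-2},\qquad \ell=w^{-1/2},\qquad v=\sigma^2-1/w.$$

Lemma 2.1 gives

$$1\le\sqrt w\le Cb_0,\qquad 1+b_0\ell\le C\sqrt{V_0}.\tag{12}$$

*Step 1: A random normal density.* Let $\nu\sim N(0,v\,\mathrm{Id})$, and let $G$ be the event

$$vd-4v\sqrt d\le\|\nu\|^2\le vd.$$

The median of a chi-squared variable is below its mean. Together with Chebyshev's inequality, this gives $\mathbb P[G]\ge3/8$. We draw $\nu$ conditioned on $G$.

Let $\pi$ be the $N(\nu,\mathrm{Id}/w)$ density, and let $t(u)=\|u-w\nu/\kappa\|$. Under $\pi$, the means of $t^2$, $\|u\|^2$, and $\log(\pi/\varphi)$ are

$$\bar t^{\,2}=\frac{\|\nu\|^2}{\kappa^2}+\frac dw,\qquad\bar R^2=\|\nu\|^2+\frac dw,\qquad H=\frac12\Big(\|\nu\|^2+d\log w-\frac{d\kappa}w\Big)\ge0.$$

Completing the square gives

$$\log(\pi/\varphi)=H-\kappa(t^2-\bar t^{\,2})/2.\tag{13}$$

Using $\|\nu\|^2\le vd$ and $v=(1-r)\kappa+\kappa/w$, we obtain

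$$2H+\frac{\kappa^2\bar t^{\,2}}{L^2}\le\frac dr\Big(v+r\log w-\frac{r\kappa}w+\frac{(1-r)\kappa^2}w\Big)=\frac dr\big(2(1-r)\kappa+r\log w\big)=b_0^2.\tag{14}$$

In particular, $\kappa\bar t\le Lb_0$.

*Step 2: Two profiles.* Let $J=\log(16K^2)$, and set

$$t_0=\bar t-3\ell,\quad t_1=\bar t+2\ell,\quad t_2=t_1+J\ell,\quad R=\bar R+2\ell,\quad\gamma=\kappa t_1+1/\ell.$$

Define

$$\psi_0(u)=\exp\big(\gamma t_1-\gamma\max\{t(u),t_2\}\big),$$

$$\psi_1(u)=\exp\big(\gamma t_1-\gamma\max\{t(u),\ \min\{t_2,\ t_0+(\|u\|-R)_+\}\}\big).$$

Both logarithms are $\gamma$-Lipschitz, and $\psi_0\le\psi_1\le e^{5\gamma\ell}$. The two functions agree unless $t(u)<t_2$ and $\|u\|<R+t_2-t_0$. By (13),

$$\varphi=Q\,e^{\kappa(t^2-t_1^2)/2}\,\pi,\qquad Q=e^{-H+\kappa(t_1^2-\bar t^{\,2})/2}\ge e^{-H}.$$

Under $\pi$, a 1-Lipschitz function has variance at most $\ell^2$, and it exceeds its mean by $y\ell$ with probability at most $e^{-y^2/2}$. Hence the mean of $t$ lies in $[\bar t-\ell,\bar t]$, and the set $\{t_0\le t\le t_1,\ \|u\|\le R\}$ has $\pi$-measure at least $1-3e^{-2}>1/2$. On this set,

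$$\psi_1e^{\kappa(t^2-t_1^2)/2}\ge e^{(\gamma-\kappa t_1)(t_1-t)}\ge1.$$

Consequently,

$$\int\psi_1\varphi\ge Q/2.\tag{15a}$$

Next write $t=t_1+y\ell$. Since $\kappa\ell^2\le1$, we have $\kappa(t^2-t_1^2)/2\le\kappa t_1\ell y_++y_+^2/2$. Also, $\log\psi_0=-(\kappa t_1\ell+1)\max\{y,J\}$. Therefore

$$\psi_0e^{\kappa(t^2-t_1^2)/2}\le e^{-J+y_+^2/2}.$$

For integers $j\ge0$, the set $\{y\ge j\}$ has $\pi$-measure at most $e^{-(j+2)^2/2}$. Summing over $\{y<0\}$ and the shells $\{j\le y<j+1\}$ gives

$$\int\psi_0\varphi\le Qe^{-J}\Big(1+\sum_{j\ge0}e^{-j-3/2}\Big)\le2Qe^{-J}.\tag{15b}$$

*Step 3: The limit states.* Let $\lambda=2K\hat p/\int\psi_1\varphi$. By (15a), $\lambda\le4K\hat pe^H$. We claim that there is a constant $C_0=C_0(L,K)$ such that

$$b^2\ge b_0^2+C_0b_0\sqrt w\quad\Longrightarrow\quad\lambda e^{5\gamma\ell}\le\Phi(-\gamma/L).\tag{16}$$

Indeed, $\gamma\le\kappa\bar t+3\sqrt w$, and $-\log\Phi(-z)\le z^2/2+z+2$ for $z\ge0$. By (12) and (14),

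$$\log(4K)+H+5\gamma\ell-\log\Phi(-\gamma/L)\le H+\frac{\kappa^2\bar t^{\,2}}{2L^2}+Cb_0\sqrt w\le\frac{b_0^2}2+Cb_0\sqrt w.$$

Since $\hat p=e^{-b^2/2}$, this proves (16).

Assume the hypothesis of (16), and put $\tilde f_i=\Phi^{-1}(\lambda\psi_i)$. These functions take values in $(-\infty,-\gamma/L]$, where $(\log\Phi)'(z)\ge-z\ge\gamma/L$. Hence they are $L$-Lipschitz. By (15a) and (15b),

$$p[\tilde f_1]=2K\hat p,\qquad p[\tilde f_0]\le8Ke^{-J}\hat p=\hat p/(2K).$$

Let $f_i$ be the convolution of $\tilde f_i$ with a fixed smooth probability density supported in the ball of radius $\min\{\ell,\hat p/(2KL)\}$ about the origin. The convolution preserves the sign and the Lipschitz bound, and it changes each probability by at most $\hat p/(2K)$. Thus (ii) holds, and (i) holds with

$$\mathcal A=\{u\mid t(u)\le\bar t+(J+3)\ell,\ \ \|u\|\le\bar R+(J+8)\ell\}.$$

*Step 4: The chance of containing a given point.* From (13) and $\log(\varphi/q)=d\log\sigma-s\|u\|^2/2$, we obtain

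$$\log\frac{\pi(u)}{q(u)}=I_0+\frac{\|\nu\|^2-vd}{2\sigma^2}-\frac\kappa2\big(t(u)^2-\bar t^{\,2}\big)-\frac s2\big(\|u\|^2-\bar R^2\big).\tag{17}$$

Since $v/\sigma^2\le2(1-1/w)$, the second term on the right is at least $-4\sqrt{V_0}$ on $G$. Since $s\le\min\{1,\kappa\}$, we have $s\bar R\le\kappa\bar t\le Lb_0$. For $u\in\mathcal A$, the last two terms therefore contribute at least $-C(1+b_0\ell)$. By (12), the events $G$ and $u\in\mathcal A$ together imply

$$\pi(u)/q(u)\ge\exp(I_0-C\sqrt{V_0}).$$

Under the unconditioned law of $\nu$, the ratio $\pi(u)/q(u)$ has mean one, because $v+1/w=\sigma^2$. Markov's inequality now gives

$$\mathbb P[u\in\mathcal A\mid G]\le\tfrac83\exp(-I_0+C\sqrt{V_0}).\tag{18}$$

*Step 5: Choice of $b_0$.* Choose $b_0$ so that $b^2=b_0^2+C_0b_0\sqrt w$. The right side is continuous and increasing in $b_0$, and at $b_0=1$ it is bounded uniformly in $d$. So a solution $b_0\ge1$ exists once $b\ge C$. By Lemma 2.1(ii), the bound $\sigma^2\ge(1-r)w$, and (12),

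$$I-I_0\le\frac{r(b^2-b_0^2)}{2\sigma^2}\le Cb_0\ell\le C\sqrt{V_0}.$$

Since $1/C\le V_0\le V$, inequality (18) yields (iii). □
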